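# Fixed-Rank Tensor Compression from an Arbitrary Sketch: A Sharp Gap-Free Error Bound with Cubic Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Wang, Peng, Wang and Huang recently stated a deterministic error bound for sketched Tucker compression with $q$ power iterations. Their bound improves with $q$ only through a singular value gap. We remove this restriction using the same sketch and the same passes over the data, provided the iterates are retained. The relative excess error of each mode is then $O(\min\{r,L\}L^2/q^3)$ for $q\ge L$. Here $r$ is the target rank, and $L$ is logarithmic in $q$ and in the conditioning of the sketch. The bound holds for every sketch that has full rank on the dominant subspace, and it involves no gap and no dimension. A matching example shows that it is optimal, logarithms included. As an application, Khatri–Rao sketches with only $r$ columns come within $1+\varepsilon$ of the classical deterministic guarantee after $O(\varepsilon^{-1/3}(N+\log(r/\varepsilon)))$ iterations on an order-$N$ tensor.

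## I. Introduction

The sequentially truncated HOSVD [2] compresses an order-$N$ tensor one mode at a time. Its squared error is at most $N$ times the optimum. Randomized versions [3] replace each SVD by a sketch followed by power iterations [4].

Theorem III.1 of Qin et al. [1] is a bound for such a method, in the style of the matrix analyses [5], [6]. It is *structural*: the sketch enters only through a conditioning parameter $\omega$, so one theorem serves many sketch families. The iteration count enters through a factor $(\sigma_{l-p+1}/\sigma_r)^{2q}$, where $l$ is the sketch size and $p$ is the oversampling.

### A. Motivations

*1) Structural perspective.* When these two singular values are close, the bound of [1] gains almost nothing from iterating. Structural bounds for block Krylov spaces also rely on a gap, at the target rank [7] or elsewhere [8]. The exception is the analysis of Musco and Musco [9], made explicit for general starting blocks in [10]. It reaches relative error $1+\varepsilon$ in $\varepsilon^{-1/2}$ iterations, times a logarithm that involves the dimension.

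*2) Complexity perspective.* The better exponent $\varepsilon^{-1/3}$ is known for Gaussian starts.

- Bakshi, Clarkson and Woodruff [11] obtain it by combining two block sizes, with a dimension-dependent logarithm.
- Meyer, Musco and Musco [10] use a single vector, with a logarithmic dependence on the smallest gap.
- Bakshi and Narayanan [12] prove the bound $O(\varepsilon^{-1/3}\log(1/\varepsilon))$ for $r=1$.

See [13], [14] for later work on block sizes and query complexity. We ask what rate holds for an *arbitrary* sketch at every rank.

### B. Contributions

1) We prove a deterministic, gap-free and dimension-free bound that decays like $q^{-3}$, uniformly in the rank (Theorem III.1). The previous gap-free rate for general starting blocks was $q^{-2}$ [9], [10].

2) We show that the bound is sharp up to an absolute constant for $q\ge L$ (Theorem III.2). The worst case is $L^2/q^3$ at rank one and $L^3/q^3$ at large rank.

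3) We derive $(1+\varepsilon)$ guarantees for general isotropic sketches. For uniform and Khatri–Rao sketches, no oversampling is needed (Theorems III.3 and III.4).

All proofs are in the appendices.

## II. Notations and Preliminaries

*1) Notations.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $C_{(v)}$ for the mode-$v$ unfolding of a tensor $\mathcal C$. The Chebyshev polynomials satisfy $2T_m\big(\tfrac{\zeta+\zeta^{-1}}2\big)=\zeta^m+\zeta^{-m}$. Since $\operatorname{arcosh}(1+2u)=2\operatorname{arsinh}\sqrt u$, we have
$$T_m(1+2u)\ge\tfrac12e^{m\sqrt u}\qquad(0\le u\le1).\tag{1}$$

*2) Sketches and Krylov spaces.* Let $A$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and put $\lambda_i=\sigma_i^2$ and $M=AA^T$. Split any SVD of $A$ after $r$ terms, as $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ and $V=[V_1\ V_2]$. For a sketch $G$, set
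$$\Psi_1=V_1^TG,\qquad\Psi_2=V_2^TG,\qquad\tau=\|\Sigma_2\|_F^2 .$$

**Definition II.1 (Sketch conditioning).** If $\Psi_1$ has full row rank, define
$$\mu(A,G)=\min\{\|\Sigma_2\Psi_2B\|_F^2/\tau:\ \Psi_1B=I_r\},$$
with $\mu=0$ when $\tau=0$.

This parameter is at most the $\omega^2$ of [1]. There, $V^TG$ is split after $l-p\ge r$ rows into $\Psi_1'$ and $\Psi_2'$, and $\omega=\|\Psi_2'\|\,\|\Psi_1'^\dagger\|$. The first $r$ columns of $\Psi_1'^\dagger$ form a feasible $B$ with $\|\Psi_2B\|\le\omega$.

**Definition II.2 (Excess error).** Let
$$\mathcal K_q=\operatorname{range}[AG,\ MAG,\ \dots,\ M^qAG].$$
Let $\theta_1\ge\dots\ge\theta_r$ be the leading eigenvalues of the compression of $M$ to $\mathcal K_q$. The excess error is $\Delta_q=\sum_{i\le r}(\lambda_i-\theta_i)$.

If $F$ holds the corresponding orthonormal eigenvectors, then $\|A-FF^TA\|_F^2=\tau+\Delta_q$. No rank-$r$ matrix with columns in $\mathcal K_q$ does better. If $\tau=0$ and $\Psi_1$ has full row rank, then $\mathcal K_q=\operatorname{range}A$ and the error is zero.

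## III. Fixed-Rank Compression from an Arbitrary Sketch

### A. The Algorithm

**Algorithm 1.** The input is $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$, an integer $q\ge1$, and ranks $r_v\le\min\{I_v,z_v\}$, where $z_v=r_1\cdots r_{v-1}I_{v+1}\cdots I_N$. Set $\mathcal C^{(0)}=\mathcal X$. For $v=1,\dots,N$:

1. Let $A_v=C^{(v-1)}_{(v)}$, and take a sketch $Z_0=G^{(v)}\in\mathbb R^{z_v\times l_v}$ with $l_v\ge r_v$.
2. For $j=0,\dots,q$, compute $Y_j=A_vZ_j$ and $Z_{j+1}=A_v^TY_j$.
3. Compute an orthonormal basis $Q$ of $\operatorname{range}[Y_0,\dots,Y_q]$, extended to $r_v$ columns if necessary.
4. Let $F_v$ be $Q$ times the $r_v$ leading left singular vectors of $Q^TA_v$, and set $C^{(v)}_{(v)}=F_v^TA_v$.

The output is $\hat{\mathcal X}=\mathcal C^{(N)}\times_1F_1\cdots\times_NF_N$.

**Algorithm Description.** This is block Krylov iteration [9] applied mode by mode. The method has been used for Tucker approximation before [15], and our contribution is its analysis. It compares with Algorithm 1 of [1] as follows.

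- Step 2 performs the same $2q+2$ products with the unfolding. No further pass is needed, because the columns of $A_v^TQ$ are known combinations of those of $Z_1,\dots,Z_{q+1}$.
- All iterates are kept, and a small SVD replaces the pivoted QR factorization. This multiplies the sketch storage by $q+1$ and costs $O((I_v+z_v)l_v^2q^2)$ operations.
- The space $\mathcal K_q$ contains the last iterate. On a given unfolding, the error is therefore never larger than that of the step in [1].

### B. Theoretical Analysis on Error Bounds

For $r,q\ge1$ and $\mu\ge0$, put
$$L=\ln\big((q+2)(1+\mu)\big),\qquad K=\min\{L,q\},$$
$$\Phi(r,q,\mu)=\frac{\min\{r,K\}\,K^2}{q^3}\,(1+\mu)^{1/(2q+1)} .$$
The function $\Phi$ is nondecreasing in $\mu$. For $q\ge L$, its last factor lies between $1$ and $\sqrt e$.

**Theorem III.1 (Arbitrary Sketching).** *There is an absolute constant $C$ with the following property. Suppose that $\Psi_1$ has full row rank at each step of Algorithm 1. Let $\tau_v=\sum_{j>r_v}\sigma_j(A_v)^2$, $\mu_v=\mu(A_v,G^{(v)})$ and $\Phi_v=\Phi(r_v,q,\mu_v)$. Let $\hat{\mathcal X}_{\rm opt}$ be a best approximation of multilinear rank at most $(r_1,\dots,r_N)$. Then*
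$$\|\mathcal X-\hat{\mathcal X}\|_F^2\le\sum_{v=1}^N(1+C\Phi_v)\,\tau_v\le\Big(N+C\sum_{v=1}^N\Phi_v\Big)\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F^2 .\tag{2}$$
*In particular, (2) holds under the hypotheses of [1, Theorem III.1], with $\mu_v$ replaced by the corresponding $\omega^2$.*

**Theorem III.2 (Optimality).** *There is an absolute constant $c>0$ with the following property. For all $r\ge1$, $\mu\ge1$ and $q\ge L$, there are a matrix $A$ and an $r$-column sketch $G$ with*
$$\mu(A,G)\le\mu\qquad\text{and}\qquad\Delta_q\ge c\,\Phi(r,q,\mu)\,\tau .$$

View this $A$ as a tensor with $N-2$ trivial modes and ranks $(r,r,1,\dots,1)$. Then the excess term in the first inequality of (2) is sharp for every $N\ge2$.

**Remark III.1 (The iterates must be retained).** Let $t=2q+1$ and $\lambda=1+1/t$. Take $A=\operatorname{diag}(\sqrt\lambda\,I_r,I_r)$ and $G=[I_r\ I_r]^T$, so that $\mu=1$ and $\tau=r$. The span of the last iterate has excess error
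$$r\,\frac{\lambda-1}{\lambda^t+1}>\frac{\tau}{4t}.$$
The inequality persists if oversampling columns are added on a separate diagonal block of sufficiently small singular values. So no gap-free bound of the form (2) can decay faster than $1/q$ for the unmodified algorithm of [1].

We now specialize to random sketches, drawn independently for the different modes. Fix $0<\varepsilon\le1/2$ and $0<\beta<1/(2N)$. The constants $C'$ and $C''$ below are absolute.

**Theorem III.3 (Isotropic Sketching).** *Suppose that $\mathbb E\,G^{(v)}G^{(v)T}=I$. Suppose also that, for some $0<\alpha\le1$ and every fixed $V_1$ with $r_v$ orthonormal columns, $\sigma_{r_v}(V_1^TG^{(v)})^2\ge\alpha$ with probability at least $1-\beta$. If*
$$q\ge C'\varepsilon^{-1/3}\ln\frac1{\alpha\beta\varepsilon},$$
*then with probability at least $1-2N\beta$,*
$$\|\mathcal X-\hat{\mathcal X}\|_F^2\le(1+\varepsilon)\sum_v\tau_v\le(1+\varepsilon)N\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F^2 .\tag{3}$$

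The hypothesis is the subspace injection property of Camaño et al. [16]. Without iteration, they obtain an error factor $O(1/\alpha)$.

**Theorem III.4 (Uniform and Khatri–Rao Sketching).** *Let $G^{(v)}$ have $l_v\ge r_v$ independent columns, each a Kronecker product of $d$ independent vectors. Let each vector have independent standard Gaussian entries, or independent entries uniform on $[-\sqrt3,\sqrt3]$. Put $r=\max_vr_v$. Then (3) holds with probability at least $1-2N\beta$ whenever*
$$q\ge C''\varepsilon^{-1/3}\Big(d+\ln\frac r{\beta\varepsilon}\Big).$$

Unstructured sketches have $d=1$, and the Khatri–Rao sketches of [1] have $d=N-1$. The guarantees without iteration in [16], [17] are exponential in $d$, in either the sketch size or the error.

## IV. Conclusions and Future Work

We have determined, up to an absolute constant, the worst-case excess error of a Krylov compression step over all sketches of conditioning at most $\mu$, for $\mu\ge1$ and $q\ge L$. For $q<L$ we prove only the upper bound. The analysis assumes exact arithmetic, and its constants are large and unoptimized. It would be useful to obtain practical constants, and to learn whether the cubic rate is possible with less storage.

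## Appendix A. A Counting Lemma

Appendices A–C prove the matrix inequality
$$\Delta_q\le C\,\Phi(r,q,\mu)\,\tau,\qquad\mu=\mu(A,G).\tag{4}$$

Assume $\tau>0$, and scale so that $\lambda_{r+1}=1$. Use the left singular vectors as coordinates on $\operatorname{range}A$. We call the coordinates $j>r$ the *tail*, and write $H=\operatorname{diag}(\lambda_j)_{j>r}$. For an optimal $B$ in Definition II.1, the columns of $AGB\Sigma_1^{-1}$ have the form $(e_i,x_i)$, where
$$\sum_{i\le r}\lambda_i\|x_i\|^2=\mu\tau.\tag{5}$$

Call a tail vector $f$ *admissible for $i$* if $(e_i,f)\in\mathcal K_q$. We use two kinds of admissible vectors.

- The vector $\pi(H)x_i$ is admissible if $\deg\pi\le q$ and $\pi(\lambda_i)=1$.
- Put $w_i=(\lambda_i-H)x_i$ and $\mathcal N=\operatorname{span}\{H^aw_i:0\le a<q,\ i\le r\}$. Every vector of $x_i+\mathcal N$ is admissible, because $(0,w_i)=(\lambda_i-M)(e_i,x_i)\in\mathcal K_1$.

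Let $n_\lambda(x)$ and $n_\theta(x)$ count the indices $i\le r$ with $\lambda_i>x$ and $\theta_i>x$, respectively. For an open interval $\Omega\subset(0,\infty)$, define
$$\Delta(\Omega)=\int_\Omega(n_\lambda-n_\theta)\,dx,$$
$$\mathcal I=\{i\le r:\lambda_i>\inf\Omega\},\qquad\mathcal J=\{j>r:\lambda_j<\sup\Omega\}.$$
Then $\Delta_q=\Delta((0,\infty))$ and $\Delta(\Omega)\le r|\Omega|$.

If $\Omega\subset(1+d,\infty)$, put $b=1$. If $\Omega\subset(0,1-d)$, put $b=1-d$. In both cases,
$$\lambda_j\le b\quad(j\in\mathcal J),\qquad\lambda_i\ge b+d\quad(i\in\mathcal I).\tag{6}$$
Thus each level $x\ne1$ has a gap of its own, even when $A$ has none.

**Lemma A.1.** *Let $f_i$ be admissible for each $i\in\mathcal I$. Suppose the matrix with columns $f_i$, restricted to the rows $\mathcal J$, equals $E+R$. Then, with the convention $\infty\cdot0=0$,*
$$\Delta(\Omega)\le|\Omega|\operatorname{rank}R+\sum_{i\in\mathcal I}\lambda_i\|Ee_i\|^2 .$$

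*Proof.* Let $D=\operatorname{diag}(\lambda_i)_{i\in\mathcal I}$ and $x\in\Omega$. For $a\in\ker R$, put $y=\sum_ia_i(e_i,f_i)\in\mathcal K_q$. Tail coordinates outside $\mathcal J$ have $\lambda_j>x$, so
$$y^T(M-x)y\ge a^T\big[D-x(I+E^TE)\big]a .$$
The bracket has $\tilde n(x)$ positive eigenvalues, where $\tilde n(x)$ counts the eigenvalues of $(I+E^TE)^{-1}D$ above $x$. The min–max principle gives $n_\theta(x)\ge\tilde n(x)-\operatorname{rank}R$.

Let $n_D(x)$ count the eigenvalues of $D$ above $x$. It equals $n_\lambda$ on $\Omega$, and $n_D\ge\tilde n$ on $(0,\infty)$. Finally,
$$\int_0^\infty(n_D-\tilde n)\,dx=\operatorname{tr}D\big[I-(I+E^TE)^{-1}\big]\le\operatorname{tr}DE^TE.\qquad\blacksquare$$

## Appendix B. Proof of (4) for $q<480L$

**Lemma B.1.** *Let $\Gamma=(1+\mu)^{1/(2q+1)}$. For every $q\ge1$,*
$$\Delta_q\le\min\{5r/q,\,3\}\,\Gamma\tau .$$

*Proof.* For the first bound, put $d=2\Gamma\tau/q$. The levels within distance $d$ of $1$ contribute at most $2rd$.

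Consider either of the at most two remaining intervals. Let the roots of $\pi_i$ be the $q$ largest $\lambda_j$ with $j\in\mathcal J$, or all of them if there are fewer. Normalize by $\pi_i(\lambda_i)=1$. At any other eigenvalue indexed by $\mathcal J$, (6) and the AM–GM inequality give
$$|\pi_i|\le\prod_{\rm roots}\frac{\lambda_j}d\le\Big(\frac\tau{qd}\Big)^q=(2\Gamma)^{-q}.$$
By Lemma A.1 with $R=0$ and (5), this interval contributes at most $(2\Gamma)^{-2q}\mu\tau\le4^{-q}\Gamma\tau$. The total is at most $5r\Gamma\tau/q$.

For the second bound, use the intervals $(2^k,2^{k+1})$, $k\in\mathbb Z$, and the vectors $f_i=(H/\lambda_i)^qx_i$. Put the rows with $\lambda_j>2^k/\Gamma$ into $R$ and the others into $E$. The rank terms sum to at most
$$\sum_{j>r}\ \sum_{k:\,2^k<\Gamma\lambda_j}2^k\le2\Gamma\tau .$$
An entry $(j,i)$ occurs in $E$ only if $u=\lambda_i/(\Gamma\lambda_j)>1$, and then for at most $1+\log_2u\le u^{2q}$ values of $k$. Each occurrence contributes $(\Gamma u)^{-2q}\lambda_i(x_i)_j^2$. These terms sum to at most $\Gamma^{-2q}\mu\tau\le\Gamma\tau$. $\blacksquare$

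If $q<480L$, then $K\ge q/480$, so Lemma B.1 implies (4).

## Appendix C. Proof of (4) for $q\ge480L$

In this case $K=L\ge1$ and $480\le q\le e^L$. Set
$$\kappa=120L/q\le\tfrac14,\qquad\delta=\kappa^2,\qquad S=\lceil\log_2q\rceil,\qquad d_s=2^{-s}\delta .$$
For $1\le s\le S$, we have $2s+3\le q$ and $1/d_s\le q^3$. Define
$$\rho_s=\lfloor16(2s+3)\tau/q\rfloor .$$

The next lemma builds a filter that works in all but $\rho_s$ directions. Annihilating intermediate eigenvalues while damping small ones by a power is the scalar strategy of [12]. To spread the annihilation over a whole block, we use Blaschke–Potapov products [18].

**Lemma C.1.** *Let $1\le s\le S$, $b\in[1/2,1]$ and $\xi\ge b+d_s$. Let $\Lambda$ be diagonal, with entries $\lambda_j\in[0,b]$ and trace at most $\tau$. Let $W$ have orthonormal columns. There is a square matrix polynomial $\Pi(y)=\sum_{a=0}^q\Pi_ay^a$ such that $\Pi(\xi)$ is an orthogonal projector of corank at most $\rho_s$, and*
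$$\Big\|\sum_a\Lambda^aW\Pi_a\Big\|\le e^{-8L}.$$

*Proof.* Let $u_j^T$ be the rows of $W$. The matrix to be bounded has rows $u_j^T\Pi(\lambda_j)$. Put
$$k=\lfloor q/(2s+3)\rfloor\ge q/(4s+6),\qquad t(y)=1+2\cdot4^s(y-b),$$
and write $t(\xi)=\cosh\gamma$ with $\gamma>0$. By concavity of $\operatorname{arsinh}$ and the bound $\operatorname{arsinh}u\ge\ln2u$,
$$\gamma\ge2\operatorname{arsinh}(\kappa2^{s/2})\ge2\kappa\operatorname{arsinh}(2^{s/2})\ge\kappa(s+2)\ln2 .$$
Hence $k\gamma\ge20L$.

Divide the rows into three classes:

- *low* rows have $\lambda_j\le b/2$;
- *near* rows have $\lambda_j>b/2$ and $t(\lambda_j)\ge-\cosh(1/k)$;
- *middle* rows are the rest.

There are $n\le4\tau$ middle rows. For each of them, $t(\lambda_j)=(\zeta_j+\zeta_j^{-1})/2$ with $-e^{-1/k}<\zeta_j<0$.

*Step 1: annihilate the middle rows.* Start from $\Theta(\zeta)=I$ and process the middle rows in turn. If $\Theta(\zeta_j)^Tu_j\ne0$, let $P_j$ be the orthogonal projector onto this vector, and multiply $\Theta$ on the right by
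$$I-P_j+\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}\,P_j .$$
This enforces $u_j^T\Theta(\zeta_j)=0$ and preserves the earlier conditions. The final $\Theta=\sum_{a\ge0}\Theta_a\zeta^a$ is analytic and contractive on the closed unit disc. Its coefficients are real, and $\|\Theta_a\|\le1$ by Cauchy's estimate.

At $\zeta_0=e^{-\gamma}$, each factor has determinant $(\zeta_0+|\zeta_j|)/(1+|\zeta_j|\zeta_0)\ge\zeta_0$. Thus $\det\Theta(\zeta_0)\ge e^{-n\gamma}$. Since $\Theta(\zeta_0)$ is a contraction, at most $\lfloor2n/k\rfloor\le\rho_s$ of its singular values are below $e^{-k\gamma/2}$.

*Step 2: pass to a polynomial.* Define
$$\Xi(y)=\Theta_k+2\sum_{a=1}^k\Theta_{k-a}T_a(t(y)).$$
If $t(y)=(\zeta+\zeta^{-1})/2$ with $0<|\zeta|<1$, then
$$\Xi(y)=\zeta^{-k}\Theta(\zeta)+\sum_{a\ge1}(\Theta_{k-a}-\Theta_{k+a})\zeta^a,\tag{7}$$
where coefficients with negative index are zero. We bound the matrix with rows $u_j^T\Xi(\lambda_j)$ class by class. Each term is a product of a diagonal matrix, a row block of $W$, and a coefficient matrix.

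- On the middle rows, the first term of (7) contributes nothing. The norm is at most $2\sum_{a\ge1}e^{-a/k}\le2k$.
- On the near rows, $|T_a(t)|\le\cosh1<2$. The norm is at most $5k$.
- On the low rows, $|t|\le2\cdot4^s$, so $|T_a(t)|\le4^{(s+1)k}\le2^{q-k}$. The norm is at most $3k\,2^{q-k}$.

The factor $(\lambda_j/\xi)^{q-k}$ is at most $1$ on every row, and at most $2^{-(q-k)}$ on the low rows. The matrix with rows $(\lambda_j/\xi)^{q-k}u_j^T\Xi(\lambda_j)$ therefore has norm at most $10q$.

*Step 3: normalize.* By (7), $\|\Xi(\xi)-e^{k\gamma}\Theta(\zeta_0)\|\le2/\gamma\le q$. So all but at most $\rho_s$ singular values of $\Xi(\xi)$ are at least
$$e^{k\gamma/2}-q\ge e^{10L}-q\ge10q\,e^{8L}.$$
Let $U$ be the pseudoinverse of $\Xi(\xi)$ truncated to these singular values. Then $\Pi(y)=(y/\xi)^{q-k}\,\Xi(y)U$ has the required properties. $\blacksquare$

Lemma C.1 treats a single point $\xi$, while the leading eigenvalues may all be different. We handle them together by interpolation. A similar mechanism underlies singular value decay for matrices with displacement structure [19].

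**Lemma C.2.** *Let $\Omega$ be $(1+d_s,1+2d_s)$ or $(1-2d_s,1-d_s)$, with $1\le s\le S$. The vectors in Lemma A.1 can be chosen so that*
$$\|Ee_i\|\le e^{-2L}\|x_i\|,\qquad\operatorname{rank}R\le64(2s+3)2^{s/2}\min\{r,L\}\,\tau/q .$$
*For $\Omega=(0,1-\delta)$ or $(1+\delta,\infty)$, the first inequality can be achieved with $R=0$.*

*Proof.* Take $b$ from (6), with $d=d_s$ or $d=\delta$ respectively. Then $b\in[1/2,1]$.

If $\lambda_i\ge b+\delta$, use the polynomial $\pi(y)=T_q(2y/b-1)/T_q(2\lambda_i/b-1)$. By (1), $|\pi|\le2e^{-120L}\le e^{-2L}$ on $[0,b]$, so the whole column goes into $E$. This proves the last assertion.

The remaining columns have $\lambda_i\in[b+d_s,b+\delta]$. Restrict all tail vectors to $\mathcal J$, and let $\Lambda$ be the restriction of $H$. Let $P$ be the orthogonal projector onto the restriction of $\mathcal N$. Then $(I-P)x_i$ is the restriction of an admissible vector, and we choose that vector.

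Put $m=\lceil3L2^{s/2}\rceil$, so that $m\le4L2^{s/2}\le q^2$. Let $\chi$ be $T_m$ transplanted to $[b+d_s,b+\delta]$. Let $\xi_1,\dots,\xi_m$ be its zeros and $\ell_1,\dots,\ell_m$ the Lagrange basis at these zeros. On $[-1,1]$, the basis polynomial of the node $t_h$ is
$$\frac1m\Big(1+2\sum_{a=1}^{m-1}T_a(t_h)T_a(t)\Big),$$
so $|\ell_h(\lambda_i)|\le2$. By (1), $|\chi(\lambda_i)/\chi(y)|\le2e^{-3L}$ for $y\le b$.

For such $y$, the function $\lambda\mapsto(1-\chi(\lambda)/\chi(y))/(\lambda-y)$ is a polynomial of degree $m-1$. It equals $1/(\xi_h-y)$ at $\xi_h$. Expand it in the Lagrange basis, substitute $\lambda=\lambda_i$ and $y=\Lambda$, and apply the result to $w_i=(\lambda_i-\Lambda)x_i$. This gives
$$x_i=\sum_{h=1}^m\ell_h(\lambda_i)(\xi_h-\Lambda)^{-1}w_i+\chi(\lambda_i)\chi(\Lambda)^{-1}x_i.\tag{8}$$

Let $W$ be an orthonormal basis of the span of the restricted $w_i$. If this span is zero, the columns under consideration vanish. Otherwise apply Lemma C.1 at $\xi=\xi_h$. The columns of $(\xi-\Lambda)^{-1}\sum_a(\xi^a-\Lambda^a)W\Pi_a$ lie in the range of $P$. Hence
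$$(I-P)(\xi-\Lambda)^{-1}W=(I-P)(\xi-\Lambda)^{-1}\Big[\sum_a\Lambda^aW\Pi_a+W\big(I-\Pi(\xi)\big)\Big].$$
The right side is a matrix of norm at most $q^3e^{-8L}$ plus a matrix of rank at most $\rho_s$.

Apply $I-P$ to (8) and insert these decompositions, using $w_i=WW^Tw_i$ and $\|w_i\|\le2\|x_i\|$. Assign the low-rank parts to $R$. What remains satisfies
$$\|Ee_i\|\le\big(4mq^3e^{-8L}+2e^{-3L}\big)\|x_i\|\le6e^{-3L}\|x_i\|\le e^{-2L}\|x_i\| .$$
Since $\rho_s$ is an integer, $\operatorname{rank}R\le\min\{r,m\rho_s\}\le\rho_s\min\{r,m\}$. This gives the stated rank bound. $\blacksquare$

*Completion of the proof of (4).* Only the central interval $(1-d_S,1+d_S)$ remains. Its length is at most $2\delta/q$. Use $f_i=(H/\lambda_i)^qx_i$, and put the at most $2\tau$ rows with $\lambda_j>1/2$ into $R$. Then $\|Ee_i\|\le2^{-q}\|x_i\|\le e^{-2L}\|x_i\|$.

We have covered $(0,\infty)$, up to finitely many points, by $2S+3\le q$ intervals. By (5), each $E$-term is at most $e^{-4L}\mu\tau\le\tau/q^4$. Summing Lemma A.1 over the intervals gives
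$$\Delta_q\le\frac{\delta\tau}q\Big(4+128\min\{r,L\}\sum_{s\ge1}(2s+3)2^{-s/2}\Big)+\frac\tau{q^3}.$$
The series converges and $\delta=(120L/q)^2$, so (4) follows. $\blacksquare$

## Appendix D. Proof of Theorem III.1

The tensor $\hat{\mathcal X}$ is an orthogonal projection of $\mathcal X$. Therefore
$$\|\mathcal X-\hat{\mathcal X}\|_F^2=\sum_v\big(\|\mathcal C^{(v-1)}\|_F^2-\|\mathcal C^{(v)}\|_F^2\big)=\sum_v\|A_v-F_vF_v^TA_v\|_F^2 .$$
Applying (4) to each term gives the first inequality of (2).

The tensor $\hat{\mathcal X}_{\rm opt}\times_1F_1^T\cdots\times_{v-1}F_{v-1}^T$ has mode-$v$ rank at most $r_v$. Its distance from $\mathcal C^{(v-1)}$ is at most $\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F$. Hence $\tau_v\le\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F^2$, which gives the second inequality. $\blacksquare$

## Appendix E. Proof of Theorem III.2

We generate $k$ sketch columns from a single vector, so that one set of $O(q)$ tail eigenvalues hides $k$ leading eigenvalues. Starting blocks of this form were used for upper bounds in [10].

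The hypotheses force $q\ge3$, so $e^L\le4q\mu$. Set
$$k=\min\{r,\lceil L/25\rceil\},\qquad\delta=\Big(\frac L{25q}\Big)^2,\qquad n=q+k-1\le2q,$$
and let $a_i=1+\delta+i\delta/k$ for $1\le i\le k$.

*Step 1: a measure.* Put $y(\zeta)=(2+\zeta+\zeta^{-1})/4$, $\gamma=2\operatorname{arsinh}\sqrt\delta\le2L/(25q)$ and $\zeta_0=e^{-\gamma}$. On the unit circle, $y\in[0,1]$ and
$$\varphi:=\frac\delta{1+\delta-y}=\frac{(1-\zeta_0)^2}{|1-\zeta_0\zeta|^2}\le1 .$$
The mean of $\varphi$ over the circle is $(1-\zeta_0)/(1+\zeta_0)\le1-\zeta_0^2$. Let $\nu_0$ be the image under $y$ of $\varphi^{2k}$ times normalized arc length.

For a real polynomial $\pi$ of degree at most $n$, the function
$$h(\zeta)=\zeta^n\pi(y(\zeta))\Big(\frac{1-\zeta_0}{1-\zeta_0\zeta}\Big)^{2k}$$
is analytic on the closed disc. Cauchy–Schwarz on its Taylor series gives $|h(\zeta)|^2\le(1-|\zeta|^2)^{-1}\int\pi^2d\nu_0$.

We have $a_i=y(e^{-\gamma_i})$ with $\gamma\le\gamma_i\le\sqrt2\,\gamma$, and $(1-e^{-\gamma-\gamma_i})/(1-e^{-\gamma})\le3$. Define
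$$\nu=\frac{3k\,81^ke^{3n\gamma}}{1-\zeta_0^2}\,\nu_0 .$$
Evaluating $h$ at the points $e^{-\gamma_i}$ gives
$$3\sum_{i=1}^k\pi(a_i)^2\le\int\pi^2d\nu\qquad(\deg\pi\le n).\tag{9}$$

Let $\ell_1,\dots,\ell_k$ be the Lagrange basis at $a_1,\dots,a_k$. On $[0,1]$ we have $|y-a_j|\le2\delta/\varphi$, so
$$|\ell_i|\le\frac{(2k/\varphi)^{k-1}}{(i-1)!\,(k-i)!}\le\Big(\frac{4e}\varphi\Big)^{k-1}\le\Big(\frac{11}\varphi\Big)^{k-1}.$$
Thus $\int\ell_i^2d\nu_0\le121^{k-1}(1-\zeta_0^2)$. Using $a_i\le2$, $k^2\le4^{k-1}$, $k-1\le L/25$ and $3n\gamma\le12L/25$, we obtain
$$\sum_ia_i\int\ell_i^2d\nu\le486\,(4\cdot81\cdot121)^{k-1}e^{3n\gamma}\le486\,e^L\le2000\,q\mu.\tag{10}$$

*Step 2: the matrix and the sketch.* Take the Gauss quadrature rule for $\nu$ with $n+1$ nodes $y_j\in(0,1)$ and weights $c_j^2$. It is exact up to degree $2n+1$. Let $M$ be diagonal with the following entries:

- the value $2$, repeated $r-k$ times;
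- the values $a_1,\dots,a_k$;
- the value $1$, repeated $2000q$ times;
- the nodes $y_j$.

Put $A=M^{1/2}$. Then $2000q\le\tau\le2003q$.

Let $g$ have entry $1$ at each $a_i$, entry $c_j$ at each $y_j$, and zeros elsewhere. Choose $G$ so that the columns of $AG$ are the first $r-k$ coordinate vectors and the vectors $\ell_i(M)g$. By (5) and exactness of the quadrature, $\mu(A,G)\,\tau$ equals the left side of (10). Hence $\mu(A,G)\le\mu$.

*Step 3: the error.* Any $z\in\mathcal K_q$ that vanishes on the first $r-k$ coordinates has the form $\pi(M)g$ with $\deg\pi\le n$. By (9),
$$z^T\big(M-1-\tfrac\delta2\big)z\le\frac{3\delta}2\sum_i\pi(a_i)^2-\frac\delta2\int\pi^2d\nu\le0 .$$
These vectors form a subspace of codimension $r-k$ in $\mathcal K_q$, so $\theta_{r-k+1}\le1+\delta/2$. Every $a_i$ exceeds $1+\delta$, so $\Delta_q\ge k\delta/2$. Therefore
$$\frac{\Delta_q}\tau\ge\frac{k\delta}{4006\,q}\ge c\,\Phi(r,q,\mu).\qquad\blacksquare$$

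## Appendix F. Proofs of Theorems III.3 and III.4

*Proof of Theorem III.3.* Condition on the earlier modes, which fixes $A_v$. Isotropy gives $\mathbb E\|\Sigma_2\Psi_2\|_F^2=\tau_v$. Take $B=\Psi_1^\dagger$ and apply Markov's inequality. With probability at least $1-2\beta$, the matrix $\Psi_1$ has full row rank and $\mu_v\le1/(\alpha\beta)$. By a union bound, this holds for all modes with probability at least $1-2N\beta$.

On that event, $L\le\ln(q+2)+\ln\frac1{\alpha\beta\varepsilon}$ in every mode. This bound divided by $q$ is decreasing in $q$. The hypothesis on $q$ therefore gives $L/q=O(\varepsilon^{1/3}\ln C'/C')$. For large $C'$, we get $q\ge L$ and $C\Phi_v\le C\sqrt e\,(L/q)^3\le\varepsilon$. Now apply (2). $\blacksquare$

*Proof of Theorem III.4.* Let $g_1$ be one factor vector and $u$ a unit vector. The variable $\langle u,g_1\rangle$ has density at most $1/2$. For Gaussian entries this is immediate. For uniform entries it follows from Ball's theorem [20] that every hyperplane section of the unit cube has volume at most $\sqrt2$. Hence $\mathbb E|\langle u,g_1\rangle|^{-1/2}\le2$.

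We claim that, for every unit vector $u$,
$$\mathbb E\,|\langle u,g_1\otimes\dots\otimes g_d\rangle|^{-1/2}\le2^d.\tag{11}$$
Write the inner product as $\langle Ug',g_1\rangle$, where $\|U\|_F=1$ and $g'=g_2\otimes\dots\otimes g_d$. Averaging over $g_1$ gives at most $2\|Ug'\|^{-1/2}$. The quantity $\|Ug'\|^2$ is a convex combination of terms $\langle u',g'\rangle^2$ with unit vectors $u'$. Since $x\mapsto x^{-1/4}$ is convex, (11) follows by induction.

Keep only the first $r_v$ columns of $G^{(v)}$, which cannot decrease $\mu_v$. The $i$th row of $\Psi_1^{-1}$ has norm $1/|\langle V_1n_i,g\rangle|$. Here $g$ is the $i$th sketch column, and $n_i$ is a unit normal to the other columns of $\Psi_1$. The vector $n_i$ is independent of $g$. By (11), $\Psi_1$ is almost surely invertible and $\mathbb E\|\Psi_1^{-1}\|_F^{1/2}\le r_v2^d$.

After division by $\sqrt{r_v}$, the retained columns form an isotropic sketch. By Markov's inequality, it satisfies the hypothesis of Theorem III.3 with $\alpha=\beta^416^{-d}r^{-5}$. The preceding proof then applies. $\blacksquare$
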